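# COUNTING INSTEAD OF COLORING: A SHORT PROOF OF THE FINITE-SAMPLE BOUND FOR movMF SEMANTIC DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CDetect identifies LLM-driven social bots by a diversity score computed from a mixture of von Mises–Fisher (movMF) distributions. Its main theorem bounds the error of this score on a finite user history. The existing proof uses two separate concentration arguments, a graph coloring, and two nets. We give a self-contained proof from **one counting argument**: when an even power of a centered sum is expanded, at most half of the indices in a nonzero term can be chosen freely. This count controls both sources of error, and a cubic grid and Markov's inequality finish the proof. The assumptions are unchanged and the constants are explicit. The bound also improves, since its occurrence term drops from $\sqrt{d\log(4dN/\delta)/n_{\rm eff}}$ to $\sqrt{\log(4/\delta)/n_{\rm eff}}$.

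## 1 INTRODUCTION

Social bots driven by large language models (LLMs) are hard to recognize from individual posts. CDetect (Anonymous, 2027) therefore scores a whole account by how widely its word representations spread over a sphere. Theorem 1 of that paper controls two errors in this score. Each word is seen in finitely many contexts, and the mixture is fitted to finitely many, possibly dependent, words.

The original proof reduces both errors to scalar tail bounds. For the first, it applies Hoeffding's inequality to every coordinate of every word. For the second, it projects gradients onto a direction, colors the dependency graph, and combines exponential moments of the color classes by Hölder's inequality. It then takes a union bound over a net of directions and a net of parameters.

Our starting point is that *both errors come from averages of bounded vectors, and the moments of such an average can be counted directly.* An even power of a Euclidean norm is a polynomial, so no projection is needed. The degree of the dependency graph enters as a number of choices, so no coloring is needed. This note makes two contributions.

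- We derive the full theorem from one elementary count, proved here. Markov's inequality is the only tail bound used.
- The same proof removes the explicit dependence of the occurrence term on the embedding dimension and the vocabulary size.

## 2 RELATED WORK

**Finite-sample analyses of empirical risk** often compare empirical and population gradients uniformly, as Mei et al. (2018) and Foster et al. (2018) do for independent data. The closest work is Anonymous (2027), which contains the only earlier proof of the theorem known to us. We keep its split into two errors, its use of strong convexity, its normalization inequality, and its harmonic-mean step. Rounding parameters to a single grid is standard (see Zekhnini et al., 2026, Remark 3), as is bounding a finite maximum through a moment of logarithmic order.

**Concentration inequalities** under a dependency graph are commonly proved by splitting the sum into independent classes (Janson, 2004), and the original proof takes this route. For independent vectors, dimension-free bounds are well known (Pinelis, 1994; see Nguyen-Cung & Nguyen, 2026, Lemma 1, for a moment form). Combining these two tools also yields our Proposition 1, so we claim no novelty for that inequality. Our proof of it uses neither tool.

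**Moment methods** that expand an even power and count the surviving terms are classical. They appear in the usual proof of Khintchine's inequality and in the work of Doukhan & Louhichi (1999) on dependent sequences. Related bounds for locally dependent scalars have been obtained through Stein's method (Barbour et al., 2018) and cumulants (Eichelsbacher & Knichel, 2019). We observe that a crude vector form of the count can replace all the concentration arguments in the analysis of CDetect.

## 3 PROBLEM SETUP

We write $|\cdot|$ for the Euclidean norm and $\|X\|_t=(\mathbb E|X|^t)^{1/t}$ for the $L^t$ norm of a random scalar or vector.

### 3.1 Word Representation

An account has $N$ retained words $w_1,\dots,w_N$. Word $w_i$ has $n_i\ge1$ occurrences, encoded as unit vectors $x_{i,1},\dots,x_{i,n_i}\in\mathbb S^{d-1}$. As in the original analysis, the counts are treated as fixed. Set

$$
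\bar x_i=\frac1{n_i}\sum_{j=1}^{n_i}x_{i,j},\qquad 
\tilde x_i=\frac{\bar x_i}{|\bar x_i|},\qquad 
\frac1{n_{\rm eff}}=\frac1N\sum_{i=1}^N\frac1{n_i}.
$$

When $\bar x_i=0$, any unit vector may serve as $\tilde x_i$.

### 3.2 Diversity Score

Let $q_\Theta(x)=\sum_{k=1}^K\pi_k f_{\rm vMF}(x;\mu_k,\kappa_k)$, where $f_{\rm vMF}(x;\mu,\kappa)\propto e^{\kappa\langle\mu,x\rangle}$ is a density on the sphere. The diversity of this mixture is

$$
D(\Theta)=\sum_{k=1}^K\frac{\pi_k}{\kappa_k}.
$$

CDetect fits $\widehat\Theta$ to $\tilde x_1,\dots,\tilde x_N$ by EM and reports $\widehat D=D(\widehat\Theta)$.

## 4 THEORETICAL ANALYSIS

We work under the hypotheses of Anonymous (2027). Two are restated here, and the third is in Appendix A. A *dependency graph* for a random family is a fixed graph on its indices such that any two disjoint subfamilies with no edge between them are independent.

**Assumption 1 (Stable directions).** *For each $i$, given $w_i$, the vectors $x_{i,1},\dots,x_{i,n_i}$ are independent with a common mean $m_i$, and $|m_i|\ge a_0>0$.*

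**Assumption 2 (Weak dependence).** *The directions $\rho_i=m_i/|m_i|$ all have law $P_u$ and admit a dependency graph of maximum degree $\Delta$.*

The target is $D^\star=D(\Theta^\star)$, where $\Theta^\star$ locally minimizes $\mathbb E_{\rho\sim P_u}[-\log q_\Theta(\rho)]$. One estimate controls both errors.

**Proposition 1 (Moments of a vector average).** *Let $X_1,\dots,X_n$ be random vectors in a Euclidean space, with $|X_i|\le b$ and a dependency graph of maximum degree $\Delta$. For every real $t\ge1$,*

$$
\Big\|\frac1n\sum_{i=1}^n(X_i-\mathbb EX_i)\Big\|_t\le 6b\sqrt{\frac{(\Delta+1)\,t}{n}}.
$$

Proposition 1 does not involve the dimension. Moreover, $L^t$ bounds can be averaged under arbitrary dependence, so no union bound over words is needed.

**Theorem 1 (Finite-sample error of the diversity score).** *Under Assumptions 1–2 and the local conditions of Appendix A, there is a constant $C_{\mathcal D}$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

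$$
|\widehat D-D^\star|\le C_{\mathcal D}\left\{\sqrt{\frac{(\Delta+1)\{Kd\log N+\log(4/\delta)\}}{N}}+\sqrt{\frac{\log(4/\delta)}{n_{\rm eff}}}\right\}.
$$

*The constant depends only on $a_0$ and the regularity constants. In particular, when $K$ is fixed and $\Delta$ is bounded,*

$$
|\widehat D-D^\star|=O_{\mathbb P}\left(\sqrt{\frac{d\log N}{N}}+\frac1{\sqrt{n_{\rm eff}}}\right).
$$

Theorem 1 implies the original theorem because $\log(4/\delta)\le d\log(4dN/\delta)$. It also shows that, for a fixed model and bounded $\Delta$, the score is consistent whenever $N$ and $n_{\rm eff}$ both tend to infinity. The original bound tends to zero only if $n_{\rm eff}/\log N\to\infty$.

## 5 COMPARISON OF PROOFS

Table 1 lists the tools that each proof needs.

*Table 1: Ingredients of the two proofs.*

| Task | Anonymous (2027) | This note |
|---|---|---|
| Dependence between words | Coloring, generalized Hölder, Hoeffding's lemma, Chernoff's bound | One count |
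| Passing from scalars to gradients | Net of the sphere, norm comparison | Not needed |
| Finitely many occurrences | Hoeffding's inequality, union over words and coordinates | The same count |
| Vanishing empirical mean | Separate case | Not needed |
| Data-dependent parameter | Covering-number bound | Subdivision of a cube |
| Final probability | Intersection of the resulting events | One use of Markov's inequality |

Both results are local, since they assume that EM ends in the regular neighborhood. In both, the regularity constants belong to the model and may themselves vary with $d$ and $K$.

## 6 CONCLUSION

The finite-sample guarantee for CDetect follows from counting the nonzero terms in an even power of a vector sum. The count handles dependent words and repeated occurrences alike, which shortens the proof and sharpens the occurrence term.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

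## A PROOFS

The local conditions are those of Anonymous (2027, Appendix B). Parameterize the mixtures near $\Theta^\star=\Theta(\vartheta^\star)$ smoothly by $\vartheta\in\mathbb R^p$, where $p=O(Kd)$, and put

$$
s_\vartheta(x)=-\nabla_\vartheta\log q_{\Theta(\vartheta)}(x),\qquad 
M(\vartheta)=\mathbb E_{\rho\sim P_u}[-\log q_{\Theta(\vartheta)}(\rho)].
$$

**Assumption 3 (Local regularity).** *On a neighborhood $\mathcal U$ of $\vartheta^\star$:*

- *$\vartheta^\star$ minimizes $M$, and $\langle\nabla M(\vartheta)-\nabla M(\vartheta^\star),\vartheta-\vartheta^\star\rangle\ge\lambda|\vartheta-\vartheta^\star|^2$ with $\lambda>0$;*
- *every component has $\pi_k\ge\pi_0>0$ and $0<\kappa_0\le\kappa_k\le\kappa_1$;*
- *$s_\vartheta(x)$ has norm at most $B$, is $L_\vartheta$-Lipschitz in $\vartheta$, and is $L_x$-Lipschitz in $x\in\mathbb S^{d-1}$.*

As in that paper, the EM output is, up to relabeling, $\Theta(\widehat\vartheta)$ for some $\widehat\vartheta\in\mathcal U$ with

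$$
\Big|\frac1N\sum_{i=1}^N s_{\widehat\vartheta}(\tilde x_i)\Big|\le\xi. \tag{1}
$$

Theorem 1 concerns $\xi=0$, and the proof covers every tolerance $\xi\ge0$. The function $D(\Theta(\vartheta))$ is smooth near $\vartheta^\star$ and lies in $(0,1/\kappa_0]$ on $\mathcal U$. Hence there is a finite regularity constant $L_g$ with

$$
|D(\Theta(\vartheta))-D^\star|\le L_g|\vartheta-\vartheta^\star|\qquad(\vartheta\in\mathcal U). \tag{2}
$$

### A.1 Proof of Proposition 1

Put $Y_i=X_i-\mathbb EX_i$ and $k=\lceil t/2\rceil$, so that $|Y_i|\le2b$ and $k\le t\le2k$. Expand

$$
\mathbb E\Big|\sum_iY_i\Big|^{2k}
=\sum_{i_1,\dots,i_{2k}}\mathbb E\big[\langle Y_{i_1},Y_{i_2}\rangle\cdots\langle Y_{i_{2k-1}},Y_{i_{2k}}\rangle\big].
$$

Call two positions of the tuple $(i_1,\dots,i_{2k})$ *linked* if their entries are equal or adjacent in the graph. If a position is linked to no other, its vector is centered and independent of the family of remaining vectors. The product is linear in that vector, so the term vanishes.

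In a nonzero term, every position is therefore linked to one on its left or one on its right. So in one of the two reading directions, at least $k$ positions are linked to an earlier position.

To specify such a tuple, choose the direction, mark $k$ of these positions, and write the entries in order. An unmarked entry has at most $n$ possible values. A marked entry equals or is adjacent to an entry already written, so it has at most $2k(\Delta+1)$. Since $\binom{2k}{k}\le2^{2k-1}$, the number of nonzero terms is at most

$$
2\binom{2k}{k}\,n^k\,\{2k(\Delta+1)\}^k\le\{8kn(\Delta+1)\}^k.
$$

Each term is at most $(2b)^{2k}$, and hence

$$
\Big\|\sum_iY_i\Big\|_t\le\Big\|\sum_iY_i\Big\|_{2k}\le2b\sqrt{8kn(\Delta+1)}\le6b\sqrt{tn(\Delta+1)}.
$$

Divide by $n$. □

### A.2 Proof of Theorem 1

Let $t=\log(4/\delta)>1$ and $r=t+p\log N$. We show that, with probability at least $1-\delta$,

$$
|\widehat D-D^\star|\le\frac{L_g}{\lambda}\left\{B\Big(45+\frac{4L_\vartheta}{\lambda}\Big)\sqrt{\frac{(\Delta+1)r}{N}}+\frac{33L_x}{a_0}\sqrt{\frac{t}{n_{\rm eff}}}+\xi\right\}. \tag{3}
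$$

This gives the theorem because $p=O(Kd)$.

The loss is smooth and the sphere is compact, so $\nabla M(\vartheta)=\mathbb E s_\vartheta(\rho)$. Since $\nabla M(\vartheta^\star)=0$, Assumption 3 and Cauchy–Schwarz give

$$
\lambda|\vartheta-\vartheta^\star|\le|\nabla M(\vartheta)|\le B\qquad(\vartheta\in\mathcal U). \tag{4}
$$

By (2) and (4), it suffices to bound $|\nabla M(\widehat\vartheta)|$ by the expression in braces in (3). For $N=1$ the bound $B$ already does this, so let $N\ge2$.

**A deterministic bound.** By (4), $\mathcal U$ lies in a cube of side $2B/\lambda$. Cut this cube into $N^p$ equal subcubes, and form a set $T$ by fixing one point of $\mathcal U$ in each subcube that meets $\mathcal U$. Every point of $\mathcal U$ is then within $2B\sqrt p/(\lambda N)$ of $T$. Define

$$
G(\vartheta)=\frac1N\sum_i s_\vartheta(\rho_i)-\nabla M(\vartheta),\qquad 
Z=\max_{\vartheta\in T}|G(\vartheta)|,\qquad 
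A=\frac1N\sum_i|\bar x_i-m_i|.
$$

The identity

$$
|m_i|(\tilde x_i-\rho_i)=(|m_i|-|\bar x_i|)\,\tilde x_i+(\bar x_i-m_i)
$$

holds even when $\bar x_i=0$, and it gives $|\tilde x_i-\rho_i|\le2|\bar x_i-m_i|/a_0$. Replacing each $\tilde x_i$ by $\rho_i$ therefore moves the average in (1) by at most $2L_xA/a_0$. As $G$ is $2L_\vartheta$-Lipschitz,

$$
|\nabla M(\widehat\vartheta)|\le|G(\widehat\vartheta)|+\frac{2L_x}{a_0}A+\xi
\le\underbrace{Z+\frac{2L_x}{a_0}A}_{W}+\frac{4BL_\vartheta}{\lambda}\frac{\sqrt p}{N}+\xi. \tag{5}
$$

**A moment bound.** For fixed $\vartheta$, the vectors $s_\vartheta(\rho_i)$ inherit the dependency graph of Assumption 2. The set $T$ has at most $N^p\le e^r$ points, so Proposition 1 gives

$$
\|Z\|_t\le\|Z\|_r\le\Big(\sum_{\vartheta\in T}\|G(\vartheta)\|_r^r\Big)^{1/r}\le6eB\sqrt{\frac{(\Delta+1)r}{N}}.
$$

Applied conditionally on $w_i$, with $b=1$ and the empty graph, Proposition 1 also gives $\|\bar x_i-m_i\|_t\le6\sqrt{t/n_i}$. By the triangle inequality and concavity of the square root,

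$$
\|A\|_t\le\frac6N\sum_i\sqrt{\frac t{n_i}}\le6\sqrt{\frac t{n_{\rm eff}}}.
$$

Markov's inequality for $W^t$ now shows that, with probability at least $1-e^{-t}\ge1-\delta$,

$$
W\le e\|W\|_t\le45B\sqrt{\frac{(\Delta+1)r}{N}}+\frac{33L_x}{a_0}\sqrt{\frac t{n_{\rm eff}}},
$$

where we used $6e^2<45$ and $12e<33$. Finally, $\sqrt p/N\le\sqrt{r/N}$, because $1/N\le\log N$ for $N\ge2$. Substituting these two bounds into (5) proves (3). □
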